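# A Complete Method for Finding Latent Confounders under the One Latent Confounder Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear non-Gaussian model of Chen et al. (2021), in which two measured variables share at most one latent confounder. We show that all confounders and all their children can be found by one eigendecomposition followed by $O(n^5)$ arithmetic operations, where $n$ is the number of measured variables. The edges among the measured variables are arbitrary and the coefficients need not be generic. It is enough that each confounder has a nonzero total effect on its own children. The method also returns all ancestral relations, and a linear system whose binary solutions are exactly the models of this class that fit the distribution. With no faithfulness assumption at all, we prove that the confounding graph is the sparsest possible and is unique up to relabeling. This yields a necessary and sufficient condition for the whole model to be unique. Finally, we show that recovering the remaining edges is NP-hard in the worst case, and that finding the sparsest confounding graph becomes NP-hard once a pair may share two confounders.

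## 1. Introduction

An unmeasured common cause can imitate a direct causal relation or hide one. A causal graph is therefore reliable only if it says where the latent confounders are. In the latent variable linear non-Gaussian acyclic model (LvLiNGAM) of Hoyer et al. (2008), the distribution determines the mixing matrix up to the order and scale of its columns. It does not say which columns belong to confounders, and there may be exponentially many valid choices (Salehkaleybar et al., 2020).

Methods based on regression and independence tests avoid this choice, but do not resolve a pair that is both adjacent and confounded (Maeda and Shimizu, 2020; Wang and Drton, 2023). The FRITL method of Chen et al. (2021) assumes faithfulness and at most one confounder per pair. Its guarantees concern pairs that share no confounder (their Theorem 3) and triples that share a confounder and have no edges among them (their Theorem 4). The other structures are passed to overcomplete independent component analysis (ICA), which determines them up to observational equivalence.

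Later methods use higher-order cumulants (Cai et al., 2023; Schkoda et al., 2024; Chen et al., 2025) or work from the mixing matrix. Adams et al. (2021) and Yang et al. (2022) identify the graph under strengthened forms of faithfulness. For generic coefficients, Tramontano et al. (2024) characterize the identifiable effects, Schkoda et al. (2024) show that the true graph is the unique minimal one, and Cai and Hara (2026) recover it by searching over products of candidate sets. Dai et al. (2026) characterize when two graphs generate the same family of distributions. Several of these results allow more confounders than we do. However, their recovery guarantees exclude coincidences among the coefficients, and to our knowledge none selects the confounder columns in polynomial time on all graphs of the FRITL class.

Two difficulties must be overcome. First, special coefficients create alternative models in which many noise terms trade places with confounders simultaneously. Second, as we prove, finding a valid set of confounder columns is NP-hard. We get around both by never choosing the columns. We let each noise column move along a line, and show that every consistent position, including a fractional one, gives the same confounding graph.

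Our contributions are the following.

1) We recover every confounder with its children, and every ancestral relation, in polynomial time. We also describe all compatible models by one linear system (Theorem 1). There is no genericity, pure-child or degree condition. One explicit generic condition then gives the entire graph, at a cost exponential only in the number of latent parents of a variable (Theorem 2).

2) Without any faithfulness, we determine all equivalent models that have no more latent edges than the true one (Theorem 3). This settles exactly when a model of this class is uniquely identified (Corollary 1).

3) We prove that, unless P = NP, the polynomial-time guarantee extends neither to all measured edges nor to two confounders per pair (Theorem 4).

## 2. Graphical Models

### 2.1 DAG Description

The measured variables are indexed by $[n]=\{1,\dots,n\}$ and the latent confounders by a finite set $\mathcal L$. The matrix $B$ has $B_{jk}\ne0$ exactly when $X_k\to X_j$, and these edges form a directed acyclic graph (DAG). In a *causal order*, $B$ is strictly lower triangular. A set $R\subseteq[n]$ is *ancestral* if it contains the measured parents of all its members. We write $e_i$ for the $i$th coordinate vector.

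### 2.2 Confounding Graph Description

The loading matrix $\Lambda$ has a column $\lambda_l$ for each $l\in\mathcal L$. The support of $\lambda_l$ is the set $\mathrm{ch}(l)$ of children of $l$. A pair $(i,l)$ with $\Lambda_{il}\neq0$ is a *latent edge*, and $\|\Lambda\|_0$ is the number of latent edges. These edges form a bipartite graph, the *confounding graph*, which we consider up to renaming the confounders.

## 3. Problem Definition

Like Chen et al. (2021), we work with the population distribution. The data satisfy

$$X=BX+\Lambda L+E,\qquad\text{so}\qquad X=A\begin{bmatrix}E\\L\end{bmatrix},\quad A=(I-B)^{-1}[\,I\mid\Lambda\,].\tag{1}$$

The entries of the *mixing matrix* $A$ are total effects. Its first $n$ columns are the *noise columns*.

A *model* is a pair $(B,\Lambda)$ in the canonical form of Hoyer et al. (2008): $B$ is acyclic, each confounder has at least two children, and no two columns of $\Lambda$ are proportional. Consequently no two columns of $A$ are proportional. We do not distinguish models that differ only in the order and scale of the columns of $\Lambda$. The assumptions are numbered as in Chen et al. (2021).

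**A2′. Visible Children Assumption.** Each confounder has a nonzero total effect on each of its children.

**A3. Non-Gaussianity Assumption.** The components of $(E,L)$ are mutually independent and non-Gaussian. Constants count as Gaussian.

**A4. One Latent Confounder Assumption.** Two distinct confounders have at most one common child.

A3 is in force throughout, and no moments are required. A2′ is a small part of faithfulness to the full DAG, since a zero total effect would make a confounder independent of its own child. It allows paths between measured variables to cancel. We call a model *admissible* if it satisfies A2′ and A4.

We use two classical results.

**Fact 1** (Kagan et al., 1973, Theorem 10.3.1; Eriksson and Koivunen, 2004). *Let $S$ and $S'$ each have independent non-Gaussian components. Suppose that neither $A$ nor $A'$ has a zero column or two proportional columns. If $AS$ and $A'S'$ have the same distribution, then $A$ and $A'$ agree up to the order and scale of their columns.*

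**Fact 2** (Marcinkiewicz, 1939; see Kagan et al., 1973). *A characteristic function that equals the exponential of a polynomial near the origin is Gaussian.*

Two models are *equivalent* if their mixing matrices agree up to the order and scale of the columns. By Fact 1, the models that can generate the distribution of $X$ are exactly those equivalent to the true one.

**Definition 1 (Problem Definition).** Given the distribution generated by an admissible model, find its confounding graph, its ancestral relations, and all admissible models equivalent to it.

## 4. A Method for Finding All Latent Confounders

The method has four stages. The first three solve the problem of Definition 1, and the main new step is Stage III. The fourth is used only when a single graph is wanted.

> **Algorithm 1**
>
> **Input:** the distribution of $X$.
>
> **Stage I:** *Recover the mixing matrix* by one eigendecomposition.
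>
> **Stage II:** *Order the measured variables* by removing sinks.
>
> **Stage III:** *Find all confounders* and an affine space $V$ that encodes the equivalent models.
>
> **Stage IV:** *Complete the graph* by a local search in $V$.

### 4.1 Stage I: Recovering the Mixing Matrix Using One Eigendecomposition

This stage is the Fourier PCA method of Goyal et al. (2014), with derivatives moved onto test functions so that moments are not needed. We first observe that A4 guarantees its rank condition for all coefficients. Write $a_s$ for the columns of $A$.

**Lemma 1.** *Under A4, the matrices $a_sa_s^T$ are linearly independent. In particular, $|\mathcal L|\le\binom n2$.*

*Proof.* Multiply a linear relation by $I-B$ on the left and by its transpose on the right. This gives $D+\sum_l c_l\lambda_l\lambda_l^T=0$, where the diagonal matrix $D$ holds the coefficients of the noise columns. For distinct $i,j\in\mathrm{ch}(l)$, the $(i,j)$ entry is $c_l\Lambda_{il}\Lambda_{jl}$ by A4. Hence every $c_l$ is zero, and then $D=0$. The bound follows because the symmetric matrices have dimension $n+\binom n2$. ∎

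Let $\Omega$ be an open ball about the origin on whose closure the characteristic function of $X$ has no zero. Let $\psi$ be its continuous logarithm, with $\psi(0)=0$. Define

$$\Phi(g)=\int_\Omega\psi(t)\,\nabla^4g(t)\,dt,$$

and view this fourth-order tensor as an $n^2\times n^2$ matrix.

Fix real functions $h_1,h_2,\dots\in C_c^\infty(\Omega)$ whose span is dense in that space for the $C^4$ norm, scaled so that $\sum_k\|h_k\|_{C^4}<\infty$. Let $g_1,g_2$ be independent copies of $\sum_k\xi_kh_k$, where the $\xi_k$ are independent and uniform on $[-1,1]$. A superscript $+$ denotes the pseudoinverse.

**Lemma 2.** *Under A3 and A4, with probability one, the nonzero eigenvalues of $\Phi(g_2)\Phi(g_1)^+$ are simple, and their eigenvectors are exactly the vectors $a_s\otimes a_s$, up to scale.*

*Proof.* By independence, $\psi=\sum_sf_s$ with $f_s(t)=\psi_s(a_s^Tt)$, where $\psi_s$ is the log characteristic function of source $s$. If $v\perp a_s$, then $\int f_s\,\partial_vh=0$ for every test function $h$. The symmetric tensor $\int f_s\nabla^4g$ is therefore annihilated by every such $v$, so it equals $c_s(g)a_s^{\otimes4}$. The linear functional $c_s$ is continuous in the $C^4$ norm.

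The functional $g\mapsto c_s(\partial_vg)$ is zero when $v\perp a_s$. Suppose it were also zero for some $v\not\perp a_s$. Then all fifth distributional derivatives of $f_s$ would vanish on $\Omega$, so $f_s$ would be a polynomial. This contradicts A3 by Fact 2. Thus $c_s\ne0$. For $s\ne s'$, choosing $v$ orthogonal to $a_{s'}$ but not to $a_s$ shows that $c_s$ and $c_{s'}$ are not proportional.

A nonzero continuous linear functional is nonzero on some $h_k$. Conditioning on all coefficients except $\xi_k$ shows that it vanishes at $g_1$, or at $g_2$, with probability zero. Apply this to each $c_s$ and then, given $g_1$, to each $c_s(g_1)c_{s'}-c_{s'}(g_1)c_s$. Almost surely, the ratios $c_s(g_2)/c_s(g_1)$ are defined, nonzero and distinct.

Let $W$ have columns $a_s\otimes a_s$, and put $D_r=\mathrm{diag}(c_s(g_r))$. Then $\Phi(g_r)=WD_rW^T$. By Lemma 1, $W$ has full column rank, so $\Phi(g_2)\Phi(g_1)^+=WD_2D_1^{-1}W^+$. ∎

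Reshaping the eigenvectors gives $A$ up to the order and scale of its columns.

### 4.2 Stage II: Ordering the Variables by Removing Sinks

Salehkaleybar et al. (2020) read the causal order from the zero pattern of $A$ under faithfulness. The next lemma shows that A2′ suffices. It does not use A4.

**Lemma 3.** *Assume A2′. Let $R$ be ancestral and $j\in R$. Then $j$ has no child in $R$ if and only if some column of $A$, restricted to the rows in $R$, is a nonzero multiple of $e_j$.*

*Proof.* The restricted noise column of $i$ is zero if $i\notin R$, and is $(I-B_{RR})^{-1}e_i$ otherwise. The latter is a multiple of $e_j$ exactly when $i=j$ and $B_{RR}e_j=0$.

It remains to check that confounders give no further cases. A confounder with no child in $R$ has a zero restricted column. If it has one child in $R$, its restricted column is proportional to that child's restricted noise column. If it has two or more, its restricted column has at least two nonzero entries by A2′. ∎

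Start from $R=[n]$ and repeatedly delete a variable that has no child in $R$. The set stays ancestral, and the deletions list a causal order in reverse.

If we refuse to delete a fixed $j$, the process stops exactly when $R$ consists of $j$ and its ancestors. Indeed, an ancestor of $j$ always has a child in $R$, whereas the causally last of any other members has none. Hence this stage finds all ancestral relations.

### 4.3 Stage III: Detecting All Latent Confounders Using a Linear Relaxation

Throughout this subsection the model is admissible. Relabel the variables so that $1,\dots,n$ is the order found in Stage II. Scale every column of $A$ and of $\Lambda$ so that its first nonzero entry is 1. The two scalings agree, because a unit lower triangular matrix preserves the position and value of the first nonzero entry of a vector.

#### 4.3.1 Reduction to two candidates for each noise column

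Let $C_i$ be the set of columns of $A$ whose first nonzero entry is in row $i$. It consists of the noise column of $i$ and the columns of the confounders whose first child is $i$. Put $K=\{i:|C_i|\ge2\}$.

**Lemma 4.** *For $i\in K$, exactly one pair of distinct columns in $C_i$ has the longest common initial segment. This pair contains the noise column of $i$.*

*Proof.* The first row in which two columns differ is unchanged when both are multiplied by $I-B$. We may therefore compare $e_i$ and the vectors $\lambda_l$ with first child $i$. Let $s(l)$ be the second child of $l$. By A4, these second children are distinct. The vectors $e_i$ and $\lambda_l$ first differ in row $s(l)$, while $\lambda_l$ and $\lambda_{l'}$ first differ in row $\min\{s(l),s(l')\}$. The unique best pair is thus $e_i$ together with the $\lambda_l$ that maximizes $s(l)$. ∎

Name the two columns $u_i,u_i'$ in either order, and put $d_i=u_i'-u_i$. Let $m_i$ denote the confounder that owns one of them. For $i\notin K$, let $u_i$ be the only member of $C_i$. For $x\in\mathbb R^K$, define the unit lower triangular matrix

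$$U(x)=[u_1,\dots,u_n]+\sum_{i\in K}x_id_ie_i^T.$$

By Lemma 4, $(I-B)^{-1}=U(x^*)$ for an unknown $x^*\in\{0,1\}^K$.

Form a matrix $T$ with one column per confounder. Its column $m_i$ is $d_i$. Its other columns are the columns of $A$ that are not among the $u_i$ and $u_i'$. Thus $T$ is known. The unknown matrix $\Gamma^*=(I-B)T$ has columns

$$\gamma^*_{m_i}=(1-2x_i^*)(\lambda_{m_i}-e_i),\qquad \gamma_l^*=\lambda_l\ \text{ for all other }l.\tag{2}$$

In particular, $\Gamma^*$ determines the confounding graph.

#### 4.3.2 Identification of the loadings without choosing the candidates

We solve the bilinear equation $T=U(x)\Gamma$ one row at a time, allowing $x$ to be real. Set $V_0=\mathbb R^K$. For $j=1,\dots,n$, carry out three steps.

1. For each $l$, form the affine function $\rho_{jl}(x)=T_{jl}-\sum_{i<j}U(x)_{ji}\Gamma_{il}$.
2. If $\rho_{jl}$ is constant on $V_{j-1}$, let $\Gamma_{jl}$ be that constant. Otherwise let $\Gamma_{jl}=0$.
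3. Put $V_j=\{x\in V_{j-1}:\rho_{jl}(x)=\Gamma_{jl}\text{ for all }l\}$.

Step 2 is justified by A4: a loading that appears to depend on the unresolved choices must be zero. To prove this, define

$$N_x=\sum_{i\in K}(x_i-x_i^*)\,\gamma^*_{m_i}e_i^T.$$

**Lemma 5.** *The recursion returns $\Gamma=\Gamma^*$, and*

$$V_n=\{x:T=U(x)\Gamma^*\}=\{x:N_x\Gamma^*=0\}.$$

*Proof.* We have $U(x)=U(x^*)(I+N_x)$ and $T=U(x^*)\Gamma^*$. Therefore

$$T-U(x)\Gamma^*=-U(x^*)N_x\Gamma^*.\tag{3}$$

We prove by induction that the first $j$ rows of $\Gamma$ are correct, and that $V_j$ is the set on which the first $j$ rows of (3) vanish. This set contains $x^*$.

Assume the claim for $j-1$, and let $x\in V_{j-1}$. Since $U(x^*)$ is unit lower triangular, the first $j-1$ rows of $N_x\Gamma^*$ vanish. Row $j$ of (3) then reads

$$\rho_{jl}(x)-\Gamma^*_{jl}=-\sum_{i\in K}(x_i-x_i^*)\,\Gamma^*_{jm_i}\Gamma^*_{il}.\tag{4}$$

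If $\rho_{jl}$ is constant on $V_{j-1}$, evaluating at $x^*$ shows that the constant is $\Gamma^*_{jl}$.

Otherwise, $\Gamma^*_{jm_i}\Gamma^*_{il}\ne0$ for some $i$. Since $\Gamma^*_{im_i}=0$ by (2), we have $j\ne i$ and $l\ne m_i$. So $i$ is a common child of the distinct confounders $l$ and $m_i$, and $j$ is another child of $m_i$. By A4, $j\notin\mathrm{ch}(l)$, and hence $\Gamma^*_{jl}=0$.

Row $j$ is correct in both cases. Step 3 then imposes exactly the vanishing of row $j$ of (3). ∎

The sets $\mathrm{ch}(l)$ are now known. We obtain $V$ from $V_n$ by adding, for each $i\in K$,

- the equation $x_i=0$ if $u_i$ has a zero entry on $\mathrm{ch}(m_i)$;
- the equation $x_i=1$ if $u_i'$ has a zero entry on $\mathrm{ch}(m_i)$.

Put $B(x)=I-U(x)^{-1}$. For binary $x$, let $\Lambda(x)$ be $\Gamma$ with each column $\gamma_{m_i}$ replaced by $e_i+(1-2x_i)\gamma_{m_i}$. The following theorem collects the guarantees of the first three stages.

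**Theorem 1.** *Suppose that the data follow (1) and that A2′, A3 and A4 hold. After Stage I, the method uses $O(n^5)$ arithmetic operations and zero tests, and has the following properties.*

*(a) It returns the true confounding graph and all ancestral relations. It also returns each $\lambda_l$, up to scale and the sign of one entry.*

*(b) The map $x\mapsto(B(x),\Lambda(x))$ is a bijection from $V\cap\{0,1\}^K$ onto the admissible models that can generate the distribution of $X$.*

*(c) For every real $x\in V$,*

$$B(x)_{jk}=B_{jk}+\sum_{i\in K}(x_i-x_i^*)\,\Gamma_{jm_i}(I-B)_{ik}.\tag{5}$$

*In particular, any point of $V$ gives the true $B_{jk}$ if $j$ shares no confounder with $k$ or with another child of $k$.*

*Proof.* Part (a) follows from Stage II, Lemma 5 and (2).

For (b), let $x\in V_n$ be binary. The matrix $B(x)$ is strictly lower triangular, and $\Lambda(x)$ has the same support as $\Lambda$. So the pair is a model satisfying A4. Since $U(x)\Gamma=T$, its noise column for $i\in K$ is $u_i+x_id_i$, and its mixing column for $m_i$ is $u_i+(1-x_i)d_i$. These are $u_i$ and $u_i'$ in some order. All other columns are unchanged, so the model is equivalent to the true one.

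This model satisfies A2′ exactly when, for each $i\in K$, the column given to $m_i$ has no zero on $\mathrm{ch}(m_i)$. That is the condition $x\in V$. The map is injective because $U(x)$ determines $x$.

For surjectivity, take any admissible model that generates the distribution. By Fact 1, our run of Stages II and III is also a valid run for that model. Lemmas 3–5 and (2), applied to it, show that it equals $(B(x),\Lambda(x))$ for a binary $x\in V_n$. By the previous paragraph, $x\in V$.

For (c), every column of $N_x$ is a multiple of a column of $\Gamma$, so $N_x\Gamma=0$ implies $N_x^2=0$. Hence $U(x)^{-1}=(I-N_x)(I-B)$, which is (5). A nonzero term in the sum requires that $i\ne j$, that $i$ and $j$ are both children of $m_i$, and that $i$ is $k$ or a child of $k$.

Finally, $A$ has $O(n^3)$ entries by Lemma 1. Stage II scans it $O(n^2)$ times, and finding the pairs of Lemma 4 costs $O(n^4)$. Stage III reduces $O(n^3)$ affine functions in at most $n$ unknowns against a system in echelon form, at cost $O(n^2)$ each. ∎

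For rational $A$, the running time is also polynomial in the bit length, because $\Gamma=U(x^*)^{-1}T$ and all the equations have polynomial size.

### 4.4 Stage IV: Completing the Graph Using a Local Search

Admissible equivalent models may have different measured edges (Example 4). To select one graph we add a condition.

**A5. No Removable Edge Assumption.** If $B_{jk}\ne0$, then for every set $M$ of latent edges $(i,m)$ with $i\ne j$,

$$B_{jk}+\sum_{(i,m)\in M}\frac{\Lambda_{jm}}{\Lambda_{im}}(I-B)_{ik}\ne0.$$

The sum does not involve $B_{jk}$, so A5 holds for almost all coefficients on every graph.

As in Cai and Hara (2026), we delete an edge when some candidate value of its coefficient is zero. Let $K_j=\{i\in K:\Gamma_{jm_i}\neq0\}$. By (5), row $j$ of $B(x)$ depends, on $V$, only on the coordinates in $K_j$. For each binary assignment of these coordinates that extends to a real point of $V$, compute that row. Keep $k\to j$ if its coefficient is nonzero every time.

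**Theorem 2.** *Under A2′ and A3–A5, Algorithm 1 returns the true graph over measured variables and confounders. Stage IV costs $2^\Delta n^{O(1)}$ operations, where $\Delta$ is the largest number of latent parents of a variable.*

*Proof.* The assignment given by $x^*$ is tried, so every absent edge is deleted. Consider any assignment that is tried. By (2), for $i\in K_j$ the number $(x_i-x_i^*)\Gamma_{jm_i}$ is either $0$ or $\Lambda_{jm_i}$. Since $\Lambda_{im_i}=1$, equation (5) and A5 show that every true edge has a nonzero coefficient. The confounders $m_i$ with $i\in K_j$ are distinct parents of $j$, so $|K_j|\le\Delta$. Each assignment requires only linear algebra. ∎

## 5. Identifiability without Faithfulness

We now drop A2′ and compare the true model with every equivalent model, whatever its causal order and whether or not it satisfies A4. Exchanging a noise term with a confounder is a known source of ambiguity (Salehkaleybar et al., 2020; Yang et al., 2022). We determine which simultaneous exchanges create no extra latent edges.

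**Definition 2 (Balanced Matching).** A *matching* is a set $M$ of latent edges with no common endpoints. It is *balanced* if

$$\sum_{(i,m)\in M}\frac{\Lambda_{jm}\Lambda_{il}}{\Lambda_{im}}=0\qquad\text{for all }l\in\mathcal L\text{ and }j\notin\mathrm{ch}(l).\tag{6}$$

Given a matching, scale the columns so that $\Lambda_{im}=1$ for $(i,m)\in M$. Put $\bar\lambda_m=\lambda_m-e_i$ for these edges, and $\bar\lambda_l=\lambda_l$ for unmatched $l$. Let

$$N=\sum_{(i,m)\in M}\bar\lambda_me_i^T,$$

and let $\Lambda^M$ be $\Lambda$ with the signs of the entries in $M$ reversed.

**Lemma 6.** *Under A4, the vector $N\bar\lambda_l$ vanishes on $\mathrm{ch}(l)$. The matching is balanced if and only if $N\bar\lambda_l=0$ for all $l$, and in that case $N^2=0$.*

*Proof.* Entry $j$ of $N\bar\lambda_l$ is the sum of $\Lambda_{jm}\Lambda_{il}$ over $(i,m)\in M$ with $m\ne l$ and $i\ne j$. If $j\in\mathrm{ch}(l)$, each term is zero by A4. If $j\notin\mathrm{ch}(l)$, the sum equals the left side of (6), because the omitted terms have the factor $\Lambda_{jl}=0$. Every nonzero column of $N$ is some $\bar\lambda_m$, which gives the last claim. ∎

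The next lemma is the argument by orthogonal check sums from coding theory (Massey, 1963), together with its equality case.

**Lemma 7.** *Assume A4. Let $[\,I\mid\Lambda\,]z=0$, with $z_l\ne0$ for some $l\in\mathcal L$. Then $z$ has at least $|\mathrm{ch}(l)|+1$ nonzero entries. If equality holds, then $z_i=0$ for every measured $i\notin\mathrm{ch}(l)$.*

*Proof.* For $i\in\mathrm{ch}(l)$, let $S_i$ consist of $i$ and its latent parents other than $l$. Row $i$ of the equation forces a nonzero entry of $z$ in $S_i$. By A4, the sets $S_i$ are disjoint, which gives the bound. In the case of equality, $z$ is supported on $\{l\}\cup\bigcup_iS_i$. ∎

A *transversal* of a square matrix is a set of nonzero entries with one in each row and column. Every invertible matrix has one. An invertible matrix is *fully indecomposable* if no permutations of its rows and columns make it block triangular with two square diagonal blocks. This property passes to the inverse.

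**Fact 3** (Brualdi and Ryser, 1991, Section 4.2). *An invertible matrix can be permuted to block triangular form with fully indecomposable diagonal blocks. Every nonzero entry of a fully indecomposable matrix lies in a transversal.*

**Theorem 3.** *Let $(B,\Lambda)$ satisfy A4, and let $(B',\Lambda')$ be any equivalent model. Then $\|\Lambda'\|_0\ge\|\Lambda\|_0$, and the following statements are equivalent.*

*(i) $\|\Lambda'\|_0=\|\Lambda\|_0$.*

*(ii) $(B',\Lambda')$ satisfies A4.*

*(iii) There are a balanced matching $M$ and a scaled permutation matrix $G$ such that, up to the order and scale of the columns of $\Lambda'$,*

$$I-B'=G(I-N)(I-B),\qquad\Lambda'=G\Lambda^M.\tag{7}$$

*Conversely, every model of the form (7) with $M$ balanced is equivalent to $(B,\Lambda)$.*

*Proof.* The matrices $(I-B)(I-B')^{-1}[\,I\mid\Lambda'\,]$ and $[\,I\mid\Lambda\,]$ agree up to the order and scale of their columns. So the second model selects a basis among the columns of $[\,I\mid\Lambda\,]$, and $\Lambda'$ lists the coordinates of the other columns in this basis, up to order and scale.

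The basis omits the vectors $e_i$ with $i$ in some set $\mathcal I$, and includes the vectors $\lambda_m$ with $m$ in some set $\mathcal J$. The submatrix $P=\Lambda_{\mathcal I\mathcal J}$ is square and invertible. The coefficient of $\lambda_m$ in the expansion of $e_i$ is $(P^{-1})_{mi}$. Write $w(v)$ for the number of nonzero coordinates of $v$ in the new basis. Then

$$\|\Lambda'\|_0=\sum_{l\notin\mathcal J}w(\lambda_l)+\sum_{i\in\mathcal I}w(e_i).$$

**1. The inequality.** The expansion of a nonbasis column $v$ gives a null vector of $[\,I\mid\Lambda\,]$ with $w(v)+1$ nonzero entries. By Lemma 7,

$$w(\lambda_l)\ge|\mathrm{ch}(l)|\ \text{ for }l\notin\mathcal J,\qquad w(e_i)\ge|\mathrm{ch}(m)|\ \text{ if }(P^{-1})_{mi}\ne0.\tag{8}$$

Equality in the second bound forces $P_{im}\ne0$. Sum the first bound over $l\notin\mathcal J$, and the second over a transversal of $P^{-1}$. This gives $\|\Lambda'\|_0\ge\|\Lambda\|_0$.

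Applying this inequality in both directions shows that (ii) implies (i). Statement (iii) implies (ii), since $\Lambda^M$ and $\Lambda$ have the same support. From now on, assume (i). Then the first bound in (8) is always an equality, and the second is an equality along every transversal of $P^{-1}$.

**2. The matrix $P$ is triangular.** Put $P$ in the form given by Fact 3, and let $H$ be a diagonal block. Then $H^{-1}$ is a fully indecomposable diagonal block of $P^{-1}$. Each of its nonzero entries therefore lies in a transversal of $P^{-1}$. Step 1 gives

$$(H^{-1})_{mi}\ne0\ \Longrightarrow\ H_{im}\ne0.\tag{9}$$

Suppose that $H$ has size at least two. Each of its rows then has at least two nonzero entries. Choose $(m,i)$ with $(H^{-1})_{mi}\ne0$, and $m'\ne m$ with $H_{im'}\ne0$. We have

$$0=\sum_k(H^{-1})_{mk}H_{km'}.$$

By (9), a nonzero term requires $k\in\mathrm{ch}(m)\cap\mathrm{ch}(m')$. The term $k=i$ is nonzero, and by A4 it is the only one. This is a contradiction.

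All diagonal blocks thus have size one. They form a matching $M=\{(i_1,m_1),\dots,(i_r,m_r)\}$, which we order so that $i_t\in\mathrm{ch}(m_s)$ implies $t\ge s$. The new basis consists of the columns of $I+N$. The positions $(m_s,i_s)$ form a transversal of $P^{-1}$, so $w(e_{i_s})=|\mathrm{ch}(m_s)|$.

**3. The matching is balanced.** We prove $N\bar\lambda_{m_s}=0$ by downward induction on $s$. Put $v=\bar\lambda_{m_s}$. The vector $Nv$ is a combination of the $\bar\lambda_{m_t}$ with $t>s$, so $N^2v=0$. Since $Ne_{i_s}=v$,

$$(I+N)^{-1}e_{i_s}=(e_{i_s}-v)+Nv.$$

The first summand has support $\mathrm{ch}(m_s)$, and the second vanishes on that set by Lemma 6. As $w(e_{i_s})=|\mathrm{ch}(m_s)|$, we must have $Nv=0$.

Hence $N^2=0$. For unmatched $l$, we then have $(I+N)^{-1}\lambda_l=\lambda_l-N\lambda_l$, and the same count gives $N\lambda_l=0$. By Lemma 6, $M$ is balanced.

**4. The form of the new model.** For any balanced matching, $(I+N)^{-1}=I-N$. This matrix fixes each unmatched $\lambda_l$. For $(i,m)\in M$, it sends $e_i$ to $e_i-\bar\lambda_m$, which is minus column $m$ of $\Lambda^M$. Since $(I-B)(I-B')^{-1}=(I+N)G^{-1}$ for a scaled permutation matrix $G$, we obtain (7). The same identities prove the converse. ∎

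A related rigidity result over the field of two elements is the theorem of Bouchet (1988) that locally equivalent trees are isomorphic. Theorem 3 needs only the absence of 4-cycles in the confounding graph, which is what A4 says.

Call a latent edge $(i,m)$ *exchangeable* if $X_i$ has a nonzero total effect on every other child of $m$.

**Corollary 1.**

*(a) Two equivalent models satisfying A4 have the same confounding graph up to a permutation of the measured variables. If either satisfies A2′, no permutation is needed.*

*(b) The admissible models equivalent to an admissible $(B,\Lambda)$ correspond bijectively to the balanced matchings of exchangeable edges, by $M\mapsto(B+N(I-B),\Lambda^M)$. Thus the model is unique among admissible models if and only if no such matching is nonempty.*

*(c) Suppose in (b) that the loadings are nonnegative, or that the confounding graph has no 6-cycle. Then there are exactly $2^p$ such models, where $p$ counts the exchangeable edges $(i,m)$ for which $m$ is the only latent parent of $i$.*

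*Proof.* (a) The first claim follows from (7). Suppose that $(B,\Lambda)$ satisfies A2′. Then $C=(I-B)^{-1}(I+N)$ has no zero on its main diagonal. Hence $(I-B')^{-1}=CG^{-1}$ has a transversal at the nonzero positions of $G^{-1}$. By acyclicity, its only transversal is the main diagonal. So $G$ is diagonal.

(b) By (a), every confounder keeps its children. For $(i,m)\in M$, the new mixing column of $m$ is proportional to the old noise column of $i$. Unmatched confounders keep their columns. So the new model satisfies A2′ exactly when all edges of $M$ are exchangeable.

In that case $N$ is strictly lower triangular in a causal order of $B$. Then $(I-N)(I-B)$ is unit lower triangular, which forces $G=I$. It also shows that every balanced matching of exchangeable edges gives an acyclic model. Finally, $B'$ determines $N$, and by A4 the nonzero columns of $N$ determine $M$.

(c) With nonnegative loadings, the terms of (6) cannot cancel. Two nonzero terms in one sum give a 6-cycle $l,i,m,j,m',i'$. Under either hypothesis, $M$ is therefore balanced exactly when all terms vanish.

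If $(i,m)\in M$ and $i$ has another latent parent $l$, then any $j\in\mathrm{ch}(m)\setminus\{i\}$ lies outside $\mathrm{ch}(l)$ and gives a nonzero term. If $i$ has no other latent parent, all terms of $(i,m)$ vanish. The $p$ edges in the statement form a matching, since two exchangeable edges at one confounder would give a directed cycle. The matchings in (b) are precisely its subsets. ∎

## 6. Discussion

Theorem 1 finds the confounding graph without finding a binary point of $V$. We now show that this separation is necessary. In the next theorem the exact mixing matrix is supplied, so the difficulty has nothing to do with ICA.

**Theorem 4.** *The following statements hold even for integer inputs with entries bounded by an absolute constant.*

*(a) Unless P = NP, no polynomial-time algorithm, given the mixing matrix of an admissible model, returns the full graph of some equivalent admissible model. Unless NP = RP, this remains true when the admissible model is promised to be unique.*

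*(b) Deciding whether a given admissible model is the only admissible model in its equivalence class is coNP-complete.*

*(c) Suppose that the mixing matrix comes from a model satisfying A2′ in which each pair shares at most two confounders. It is NP-hard to compute the least number of latent edges in an equivalent model satisfying A2′.*

*Proof.* **1. A linear system.** Take a formula in conjunctive normal form whose clauses have at most three literals, all distinct. Introduce binary unknowns $y$, $z_\ell$ for each literal $\ell$, and $r_c,r_c'$ for each clause $c$. For each Boolean variable $p$ and each clause $c$, impose

$$z_p+z_{\neg p}-y=0,\qquad\sum_{\ell\in c}z_\ell-r_c-2r_c'-y=0.$$

If $y=0$, all unknowns vanish. The solutions with $y=1$ correspond bijectively to the satisfying assignments.

Give each occurrence $o$ of an unknown its own copy $x_o$. Add the equation $x_o-x_{o'}=0$ for consecutive occurrences of the same unknown. Write the system as $Q^Tx=0$, with a column $Q_l$ for each equation $l$. Every column has at least two nonzero entries, two column supports meet in at most one row, and every row has at most three nonzero entries.

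Choose $b_o\in\{1,2,3,4\}$ so that $b^TQ_l\ne0$ for all $l$. This can be done one coordinate at a time, since each coordinate completes at most three columns and each of them excludes at most one value.

**2. The models.** Use two measured variables $o,\bar o$ for each occurrence, and one more variable $\omega$. Regard $Q_l$ as a vector on the variables $o$. Let $A$ have the columns

$$e_\omega,\qquad v_o=e_o+b_oe_\omega,\qquad v_o+e_\omega,\qquad e_{\bar o}+v_o,\qquad Q_l+(b^TQ_l)e_\omega .$$

Consider any model with this mixing matrix that satisfies A2′. By Lemma 3, $\omega$ has no child, and each $o$ has no child other than $\omega$. The noise column of $\omega$ is therefore $e_\omega$, and that of $o$ is $v_o+x_oe_\omega$ for some $x_o\in\{0,1\}$. The noise column of $\bar o$ is $e_{\bar o}+v_o$, the only column that is nonzero in that row.

So the model is determined by $x$. Its only possibly nonzero measured coefficients are

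$$B_{o\bar o}=1,\qquad B_{\omega o}=b_o+x_o,\qquad B_{\omega\bar o}=-x_o,$$

and its loading vectors are

$$e_o+(1-2x_o)e_\omega\qquad\text{and}\qquad Q_l-(x^TQ_l)e_\omega .$$

Conversely, every binary $x$ gives a model with mixing matrix $A$. In it, every variable has a nonzero total effect on each descendant, so A2′ holds. The model satisfies A4 exactly when $Q^Tx=0$: a violated equation gives two confounders with common children $o$ and $\omega$.

Fix an occurrence $o_0$ of $y$, and let $A^\circ$ be $A$ without the column $v_{o_0}$. The same argument applies to $A^\circ$, except that $x_{o_0}=1$ is forced and the confounder with children $\{o_0,\omega\}$ disappears. A4 is still equivalent to $Q^Tx=0$, because every equation involves some $o\ne o_0$.

**3. The three statements.** The admissible models with mixing matrix $A^\circ$ correspond bijectively to the satisfying assignments, and the edges $\bar o\to\omega$ reveal the assignment. Running the supposed algorithm for its time bound and checking its output would decide satisfiability.

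Valiant and Vazirani (1986) proved that NP = RP if the solution of every uniquely satisfiable formula can be found in polynomial time. The standard gate-by-gate conversion to clauses of size at most three preserves the number of solutions. This proves (a).

For (b), the model with mixing matrix $A$ and $x=0$ is admissible. It is unique exactly when the formula is unsatisfiable. By Corollary 1(b), nonuniqueness always has a short certificate.

For (c), use $A^\circ$, and let $x$ indicate the occurrences of $y$. Only original equations are violated, and their supports are disjoint. So in this model each pair shares at most two confounders. For every $x$, the number of latent edges is a known constant plus the number of violated equations. The minimum equals that constant exactly when the formula is satisfiable. ∎

Under A4, Theorems 1 and 3 compute the minimum in (c) in polynomial time. Unless P = NP, one confounder per pair is therefore the largest bound for which this is possible. The hard instances need not satisfy A5, so we do not claim that the factor $2^\Delta$ in Theorem 2 is necessary under that assumption.

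## 7. Examples

**Example 1 (three pairwise confounders).** Let $B_{31}=2$ and $B_{32}=1$ be the only measured edges. Take the loadings $(1,0,1)$, $(0,1,1)$ and $\lambda_l=(1,\theta,0)$, with $\theta\ne0$. Every pair is confounded and no confounder has three children, so Theorems 3 and 4 of Chen et al. (2021) do not resolve this graph.

In Stage III we may take $u_1=(1,0,2)$, $u_2=(0,1,1)$ and $d_1=d_2=e_3$. Then $\rho_{3l}(x)=-x_1-\theta x_2$ is not constant. The method sets $\Gamma_{3l}=0$ and returns $V=\{x:x_1+\theta x_2=0\}$. The admissible model is unique unless $\theta=-1$. At that value there is exactly one alternative, with $B_{31}=3$ and $B_{32}=2$. It needs two simultaneous exchanges, and neither is admissible alone.

**Example 2 (maximal confounding).** Take a complete DAG on $n\ge3$ variables, a separate confounder for each pair, and positive coefficients. Choosing any member of each $C_i$ as the noise column gives $n!$ equivalent models, all with nonzero total effects on descendants. By Corollary 1(c), exactly one of them satisfies A4.

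**Example 3 (A2′ cannot be dropped from Theorem 1).** Consider the model with $B_{21}=1$ and loadings $(1,-1,0)$, $(1,0,1)$, and the model with $B_{12}=1$ and loadings $(-1,1,0)$, $(0,1,1)$. Both satisfy A4 and have the mixing columns $e_1,e_2,e_3,(1,1,0),(1,1,1)$. Their measured edges point in opposite directions. Also, $X_3$ shares a confounder with $X_1$ in the first and with $X_2$ in the second.

**Example 4 (A5 cannot be dropped from Theorem 2).** Take the familiar instrumental variable graph $X_1\to X_2\to X_3$, with one confounder of $X_2$ and $X_3$, and all coefficients equal to 1. Corollary 1(b) gives a second admissible model, with $B'_{32}=2$ and $B'_{31}=-1$. The existence of the edge $X_1\to X_3$ is thus undetermined among admissible models, although $X_1$ has no latent parent. The second model violates A5.

## 8. Conclusions

When each pair of measured variables shares at most one confounder, the whole confounding graph can be recovered in polynomial time, provided that each confounder has a nonzero total effect on its children. The remaining ambiguity is described exactly by balanced matchings, and resolving it is NP-hard in the worst case. These are population results. The operation counts do not include estimating the two tensors of Stage I, and we have not bounded the sample size needed for the zero tests.
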